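\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\BD}{\boldsymbol{\mathcal{B}}_{\mathcal{D}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{A Sharp Conductance Bound for Preconditioners with Low-Rank Coupling in Planar High-Contrast Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The saddle point method of Gorb, Kurzanova and Kuznetsov for high-contrast diffusion preconditions a Schur complement with one block per inclusion, and it assumes that the inclusions are well separated. We determine how far better blocks and coarse spaces can extend it to closely spaced inclusions. The setting is $m$ polygonal inclusions of arbitrary shape in the plane, shape-regular meshes, and the limit of infinite contrast. Let $G$ be the trace of the capacitance matrix of the inclusions and $G_0$ the capacity of their union. Every block-diagonal preconditioner with a correction of rank $r$ has condition number at least $cG/(r+m+G_0)$. Conversely, suitable blocks and a correction of rank at most $G+2m$ give a bounded condition number. The constants depend only on the smallest angle of the mesh. The lower bound follows from an inequality for the rank of the coupling between two groups of inclusions. For vanishing mesh size we find the best constant in that inequality, for every $m\ge2$ and $r\ge0$. For packings of equal disks, approximated by polygons, we find the order of the best condition number for all $r\ge16m$.
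\end{abstract}

\section{Introduction}

We study preconditioners for the diffusion problem
\begin{equation}\label{E:pde}
-\nabla\cdot[\sigma(x)\nabla u]=f \quad\text{in }\Omega,\qquad u=0\quad\text{on }\Gamma=\partial\Omega .
\end{equation}
The domain $\Omega\subset\mathbb{R}^2$ contains inclusions $\D^1,\dots,\D^m$. The coefficient $\sigma$ equals $1+1/\varepsilon_i\gg1$ in $\D^i$ and $1$ elsewhere. Gorb, Kurzanova and Kuznetsov \cite{gkk} write the P1 discretization of \eqref{E:pde} as a saddle point system, with matrix and preconditioner
\begin{equation}\label{E:saddle}
\begin{bmatrix}\mathbf{A}&\mathbf{B}^T\\ \mathbf{B}&-\boldsymbol{\Sigma}_\varepsilon\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}\mathcal{P}_{\mathrm A}&0\\0&\bM\end{bmatrix}.
\end{equation}
Here $\mathcal{P}_{\mathrm A}$ approximates the discrete Laplacian $\mathbf{A}$, and $\bM$ has to be spectrally equivalent to $\bS=\mathbf{B}\mathbf{A}^{-1}\mathbf{B}^T$. They prove that one may take for $\bM$ the block-diagonal matrix $\BD$ of Neumann Laplacians on the inclusions, provided the gaps are comparable to the sizes of the inclusions; see also \cite{gkrk}. In their last experiment the convergence deteriorates as the gaps close, and they leave this case open.

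There are two standard remedies. One can look for better blocks, and one can add a coarse space, as in \cite{ge,geneo}. Both lead to a matrix $\bM$ that is block diagonal up to a term of some rank $r$. We show that what can be gained in this way is governed by the conductances between the inclusions, the quantities on which network approximations of dense composites are built \cite{bkn}. Let $G$ be the trace of the capacitance matrix, and let $G_0$ be the capacity of the union of the inclusions. For arbitrary polygonal shapes and every shape-regular mesh,
\begin{equation}\label{E:intro}
\operatorname{cond}(\bM^{-1}\bS)\ \ge\ c\,\frac{G}{r+m+G_0},
\end{equation}
while a bounded condition number can always be reached with $r\le G+2m$. So the rank needed for robustness is of order $G$ as soon as $G$ is large compared with $m+G_0$. We derive \eqref{E:intro} from an inequality for two groups of inclusions. For vanishing mesh size this inequality has an explicit constant, and interlocking combs show that the constant is optimal.

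The closest earlier results that we know concern the Neumann--Poincar\'e operator, whose spectrum is, up to a shift, the continuum analog of that of $\BD^{-1}\bS$. This spectrum is explicit for two disks, see e.g. \cite{jk}. It has been studied asymptotically for two smooth inclusions near contact \cite{bt}, for bowties \cite{bdtz}, and for separated periodic arrays \cite{bdt}. For two inclusions of general shape, Hoy \cite{hoy} proved that circles are extremal for the first nontrivial eigenvalue when the conformal modulus is fixed. These results concern one particular choice of $\bM$. It is also classical that the capacity of a condenser determines asymptotic rates of low-rank approximation \cite{widom}, and it enters upper bounds for numerical ranks \cite{beto}. The lower bound proved here holds for every rank, every number of inclusions and every choice of the blocks.

The proof rests on the isoperimetric inequality of Karpukhin, Nadirashvili, Penskoi and Polterovich \cite{knpp} for Laplace eigenvalues on the sphere, which extends \cite{hersch} and sharpens \cite{kor}. We apply it to the charge that one group of inclusions induces on the other. Eigenvalue inequalities of this kind were carried over to sign-changing potentials in \cite{gns} and to measures on curves in \cite{gkl}. Our Lemma \ref{L:index} is a Dirichlet counterpart of those results, and the combs were suggested by the homogenization construction of \cite{gkl}. The algebra of two-by-two block matrices that we use is known, see \cite{els,adgh}.

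All our results are two-dimensional. They concern constants of spectral equivalence, as does Theorem 1 of \cite{gkk}, and we do not claim lower bounds for iteration counts.

Chapter \ref{S:form} contains the formulation and the main results, and Chapter \ref{S:proofs} their proofs. Two families of examples are worked out in Chapter \ref{S:examples}, and Chapter \ref{S:concl} concludes. Two auxiliary facts are proved in the Appendices.

\section{Problem Formulation and Main Results}\label{S:form}

Let $\Omega$ and $\D^1,\dots,\D^m$, $m\ge2$, be interiors of simple closed polygonal curves. The closures of the $\D^i$ are pairwise disjoint and lie in $\Omega$, and $\D=\bigcup_i\D^i$. Nothing else is assumed about shapes, sizes or distances.

We use conforming triangulations of $\Omega$ that resolve the inclusions and whose angles are at least a fixed $\theta>0$. They need not be quasi-uniform. The largest diameter of a triangle is $h$, and $V_h\subset H^1_0(\Omega)$ is the space of continuous piecewise linear functions. \emph{The positive constants $c$ and $C$ depend only on $\theta$.} We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $a(u,w)=\int_\Omega\nabla u\cdot\nabla w\,dx$.

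\subsection{The Saddle Point Problem and Its Preconditioners}

In \eqref{E:saddle}, $\mathbf{A}$ is the matrix of $a$ on $V_h$. Let $\mathrm{B}_i$ be the stiffness matrix of the Neumann Laplacian on $\D^i$. With the nodes of $\overline{\D}$ numbered first,
\[
\BD=\diag(\mathrm{B}_1,\dots,\mathrm{B}_m),\qquad \mathbf{B}=\begin{bmatrix}\BD&\mathbf{0}\end{bmatrix},\qquad
\boldsymbol{\Sigma}_\varepsilon=\diag(\varepsilon_1\mathrm{B}_1,\dots,\varepsilon_m\mathrm{B}_m).
\]
The multiplier lies in $X_h=\operatorname{Im}\BD=\bigoplus_i\operatorname{Im}\mathrm{B}_i$. We identify $X_h$ with the finite element functions on $\D$, modulo a constant on each inclusion. The matrices $\BD$, $\bS$ and $\bM$ are regarded as symmetric positive definite operators on $X_h$.

Let $\kappa(\bM)$ be the ratio of the extreme eigenvalues of $\bM^{-1}\bS$. Thus we work with the Schur complement at infinite contrast. For a fixed geometry, replacing $\bS$ by $\bS+\boldsymbol{\Sigma}_\varepsilon$ changes $\kappa(\bM)$ by a factor $1+O(\max_i\varepsilon_i)$, uniformly in $h$ and $\bM$; see Appendix \ref{A:contrast}.

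Denote by $\M_r$ the set of all $\bM$ that are the sum of a block-diagonal matrix, with one block per inclusion, and a matrix of rank at most $r$. Both terms may be dense and may depend on the whole geometry and on the mesh. For example, $\BD\in\M_0$. A block-diagonal preconditioner with a coarse space of dimension $r$ belongs to $\M_r$ in its additive form and to $\M_{2r}$ in its balancing form.

We also use a larger class. For a nonempty proper subset $I\subset\{1,\dots,m\}$ put
\[
\D_+=\bigcup_{i\in I}\D^i,\qquad \D_-=\bigcup_{i\notin I}\D^i .
\]
Let $\M_r(I)$ consist of all $\bM$ whose off-diagonal block between $\D_+$ and $\D_-$ has rank at most $r$. Within each of the two groups $\bM$ is arbitrary. The best condition numbers in the two classes are
\[
\kappa_r=\inf_{\bM\in\M_r}\kappa(\bM)\ \ge\ \kappa_r(I)=\inf_{\bM\in\M_r(I)}\kappa(\bM).
\]

\subsection{Conductances}

Let $\omega_i\in H^1_0(\Omega)$ equal $1$ on $\D^i$, vanish on the other inclusions, and be harmonic in $\Omega\setminus\overline{\D}$. Put $\omega_0=\sum_{i=1}^m\omega_i$. All these functions are continuous and take values in $[0,1]$. The numbers $a(\omega_i,\omega_j)$, $1\le i,j\le m$, form the capacitance matrix. For $i\neq j$, the conductance between $\D^i$ and $\D^j$ is $g_{ij}=-a(\omega_i,\omega_j)\ge0$. Set
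\[
G_0=\|\nabla\omega_0\|^2,\qquad
G=\sum_{i=1}^m\|\nabla\omega_i\|^2=G_0+2\sum_{i<j}g_{ij},\qquad
G_I=\sum_{i\in I,\ j\notin I}g_{ij}.
\]
These numbers do not depend on the mesh.

Narrow gaps between the inclusions do not make $G_0$ large. For instance, if $\dist(\D^i,\Gamma)\ge\operatorname{diam}\D^i$ for all $i$, then the test function $\max_i\big(1-\dist(x,\D^i)/\operatorname{diam}\D^i\big)_+$ gives $G_0\le4\pi m$.

\subsection{Main Results: Rank, Conductance and Condition Number}\label{S:main}

\begin{theorem}\label{T:lower}
For $r\ge0$ and $I$ as above, let
\[
\Lambda_r(I)=\frac{4\,G_I}{G_0+8\pi(r+m-1)} .
\]
Then $\kappa_r(I)\ge c\,\Lambda_r(I)$ on every mesh, and
\begin{equation}\label{E:sharp}
\liminf_{h\to0}\kappa_r(I)\ \ge\ \Lambda_r(I)-1 .
\end{equation}
Consequently, $\kappa_r\ge c\,G/(r+m+G_0)$ on every mesh.
\end{theorem}

The next theorem shows that $8\pi$ cannot be replaced by a smaller number in \eqref{E:sharp}, for any $m$ and $r$.

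\begin{theorem}\label{T:sharp}
Let $m\ge2$, $r\ge0$, $\tau>0$ and $I=\{1\}$. There are a square $\Omega$ and polygons $\D^1,\dots,\D^m$ with sides parallel to the axes such that
\[
G_0\le\tau,\qquad \Lambda_r(I)\ge1/\tau,\qquad \limsup_{h\to0}\kappa_r(I)\le(1+\tau)\Lambda_r(I).
\]
\end{theorem}

There is also a converse that holds for every configuration.

\begin{theorem}\label{T:upper}
Let $t\ge1$ and $r=\lfloor 2m+G/t\rfloor$. Then $\kappa_r\le Ct^2$.

Suppose in addition that, for each $i$, every $v\in H^1(\D^i)$ has an extension $u\in H^1(\Omega)$ with $\|\nabla u\|^2\le K\int_{\D^i}|\nabla v|^2dx$. Then $\kappa(\bM)\le CKt^2$ for some $\bM$ with $\operatorname{rank}(\bM-\BD)\le r$.
\end{theorem}

The number $K$ involves one inclusion at a time, so it does not depend on the gaps. Let $r_\star$ be the least $r$ for which $\kappa_r$ is at most the constant $C$ of Theorem \ref{T:upper}. Theorems \ref{T:lower} and \ref{T:upper} give
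\begin{equation}\label{E:rank}
c\,G-m-G_0\ \le\ r_\star\ \le\ G+2m .
\end{equation}

The proofs are assembled from five lemmas. For $v\in H^1(\D)$ let
\[
\E(v)=\min\{\|\nabla u\|^2:\ u\in H^1_0(\Omega),\ \nabla u=\nabla v\text{ in }\D\}.
\]
For $v\in X_h$ let $\E_h(v)$ be the same minimum over $u\in V_h$. Both are quadratic forms. Let $Jv$ equal $v$ on $\D_+$ and $-v$ on $\D_-$. When $\E$, $\E_h$ or $J$ is applied to a function on $\Omega$, the restriction to $\D$ is meant.

\begin{lemma}\label{L:dual}
Associate with $\bM$ the form $H(v)=(\bM^{-1}\BD v,\BD v)$ on $X_h$. The eigenvalues of $\bM^{-1}\bS$ are those of the pencil $H=\mu\,\E_h$. The map $\bM\mapsto H$ is a bijection onto the positive definite forms. It preserves block-diagonal structure, the rank of a difference, and the rank of the block between $\D_+$ and $\D_-$.
\end{lemma}

Indeed, the constraint in $\E_h(v)$ reads $\mathbf{B}u=\BD v$. The minimizer is $u=\mathbf{A}^{-1}\mathbf{B}^T\bS^{-1}\BD v$, so $\E_h(v)=(\bS^{-1}\BD v,\BD v)$. The three properties are preserved by inversion and by congruence with $\BD$. Note that $\bM=\BD$ corresponds to $H(v)=\int_\D|\nabla v|^2dx$.

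\begin{lemma}\label{L:test}
Let $t>0$. Suppose that $\E(Ju)\ge t\|\nabla u\|^2$ on a subspace $Y\subset H^1_0(\Omega)$ of dimension $r+1$. Then $\kappa_r(I)\ge ct$ on every mesh, and $\liminf_{h\to0}\kappa_r(I)\ge t$.
\end{lemma}

\begin{lemma}\label{L:charge}
There is a function $0\le p\in L^2(\partial\D)$ with $\int_{\partial\D}p\,ds=2G_I$ such that
\[
\E(Ju)+\|\nabla u\|^2\ \ge\ 2\int_{\partial\D}p\,u^2\,ds
\]
for all $u$ in a subspace of $H^1_0(\Omega)$ of codimension at most $m-1$.
\end{lemma}

\begin{lemma}\label{L:index}
Let $k\ge1$ be an integer, and let $0\le W\in L^2(\partial\D)$ satisfy $\int_{\partial\D}W\,ds>G_0+8\pi k$. Then $\int_{\partial\D}Wu^2\,ds\ge\|\nabla u\|^2$ on a subspace of $H^1_0(\Omega)$ of dimension $k+1$.
\end{lemma}

Theorem \ref{T:lower} follows from these lemmas. The upper bounds use one more.

\begin{lemma}\label{L:alg}
Let $t\ge1$, and let $Z\subset X_h$ be a subspace of codimension at most $r$.
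\begin{enumerate}
\item[(i)] If $\E_h(Jv)\le t\,\E_h(v)$ on $Z$, then $\kappa_r(I)\le t$.
\item[(ii)] Suppose that the form $H_0$ of $\bM_0$ satisfies $H_0\le\E_h$ on $X_h$ and $\E_h\le tH_0$ on $Z$. Then $\kappa(\bM)\le t$ for some $\bM$ with $\operatorname{rank}(\bM-\bM_0)\le r$.
\end{enumerate}
\end{lemma}

\section{Proofs of Statements in Chapter \ref{S:main}}\label{S:proofs}

\subsection{Interpolation and eigenvalues on the sphere}

We use two published results. The first is the interpolation operator $\Pi:H^1_0(\Omega)\to V_h$ of Scott and Zhang \cite{sz}. For a node in $\overline{\D^i}$ we average over an edge in $\overline{\D^i}$, and for a node on $\Gamma$ over an edge in $\Gamma$. Then
\begin{equation}\label{E:sz}
\|\nabla\Pi u\|^2+\sum_{T}h_T^{-2}\|u-\Pi u\|_{L^2(T)}^2\le C\|\nabla u\|^2,
\end{equation}
where $h_T$ is the diameter of the triangle $T$, and $\Pi u\to u$ in $H^1$ as $h\to0$. If $u$ is a finite element function on $\D^i$, then $\Pi u=u$ there. Applying $\Pi$ to the minimizer in $\E(v)$ therefore gives
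\begin{equation}\label{E:equiv}
\E(v)\le\E_h(v)\le C\,\E(v),\qquad v\in X_h .
\end{equation}

The second is \cite[Theorem 1.2]{knpp}. For every smooth Riemannian metric on the sphere $\mathbb{S}^2$, the Laplace eigenvalues $0=\lambda_0<\lambda_1\le\dots$ satisfy
\begin{equation}\label{E:knpp}
\lambda_k\cdot\mathrm{Area}\le8\pi k,\qquad k\ge1 .
\end{equation}
We identify $\mathbb{R}^2\cup\{\infty\}$ with $\mathbb{S}^2$ by stereographic projection. Dirichlet integrals are unchanged by this and by any other conformal change of the metric.

\subsection{Proof of Lemma \ref{L:test}}

Let $\bM\in\M_r(I)$ have the form $H$, and write $v=v_++v_-$ according to the two groups. Then $H(v)-H(Jv)=4H(v_+,v_-)$. This bilinear form has rank at most $r$, so it vanishes under $r$ linear conditions on $v$. Hence there is $u\in Y$ with $\|\nabla u\|=1$ and $H(J\Pi u)=H(\Pi u)$. By Lemma \ref{L:dual},
\[
\E(J\Pi u)\le\E_h(J\Pi u)\le\kappa(\bM)\,\E_h(\Pi u)\le\kappa(\bM)\|\nabla\Pi u\|^2 .
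\]
Let $\chi$ be a Lipschitz function equal to $\pm1$ on $\D_\pm$. Then $\chi\cdot(u-\Pi u)$ extends $J(u-\Pi u)$, and the triangle inequality for $\E^{1/2}$ gives
\begin{equation}\label{E:tri}
\sqrt t\ \le\ \E(Ju)^{1/2}\ \le\ \sqrt{\kappa(\bM)}\,\|\nabla\Pi u\|+\|\nabla(\chi\cdot(u-\Pi u))\| .
\end{equation}

First take $\chi\in V_h$ with nodal values $\pm1$ on $\overline{\D_\pm}$ and $0$ elsewhere. Then $|\chi|\le1$, and $|\nabla\chi|\le C/h_T$ on $T$. By \eqref{E:sz}, $\sqrt t\le C\sqrt{\kappa(\bM)}+C$. Since $\kappa(\bM)\ge1$, the first claim follows.

Next take $\chi$ independent of $h$. The convergence $\Pi u\to u$ is uniform on the unit sphere of $Y$. So the two norms on the right of \eqref{E:tri} tend to $1$ and $0$, uniformly in $\bM$. This proves the second claim. \hfill$\Box$

\subsection{Proof of Lemma \ref{L:charge}}

\noindent{\bf I. The Induced Charge}

\noindent The angles of $\Omega\setminus\overline{\D}$ are less than $2\pi$, so the normal derivative $q_i$ of $\omega_i$ belongs to $L^2(\partial\D)$. With the normal pointing into $\D$, Green's formula reads
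\[
a(\omega_i,w)=\int_{\partial\D}q_i\,w\,ds,\qquad w\in H^1_0(\Omega).
\]
Let $\omega_+,q_+$ be the sums over $i\in I$, and $\omega_-,q_-$ the sums over $i\notin I$. By the maximum principle, $q_0=q_++q_-\ge0$, and $q_\mp\le0$ on $\partial\D_\pm$. Define $p=-q_\mp$ on $\partial\D_\pm$. The integral of $p$ over each of $\partial\D_\pm$ equals $-a(\omega_+,\omega_-)=G_I$.

We claim that if $z\in H^1_0(\Omega)$ equals one constant $\gamma$ on all of $\D_\mp$, then
\begin{equation}\label{E:picone}
\|\nabla z\|^2\ge\int_{\partial\D_\pm}p\,(z-\gamma)^2\,ds .
\end{equation}
By symmetry we may take the upper signs. The function $y=z-\gamma\omega_0$ vanishes on $\D_-$. For $\alpha>0$ we have Picone's pointwise inequality
\[
\nabla\omega_+\cdot\nabla\frac{y^2}{\omega_++\alpha}
=|\nabla y|^2-\Big|\nabla y-\frac{y\,\nabla\omega_+}{\omega_++\alpha}\Big|^2\le|\nabla y|^2 .
\]
Integrate it and let $\alpha\to0$. This gives $\|\nabla y\|^2\ge\int_{\partial\D_+}q_+y^2\,ds$ for bounded $y$, and for general $y$ by truncation. Since $q_0\ge0$,
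\[
\|\nabla z\|^2=\|\nabla y\|^2+\int_{\partial\D}q_0\big((y+\gamma)^2-y^2\big)\,ds
\ \ge\ \int_{\partial\D_+}(q_+-q_0)\,y^2\,ds ,
\]
which is \eqref{E:picone}.

\medskip
\noindent{\bf II. Reversal of the Sign}

\noindent For $u\in H^1_0(\Omega)$ let $w$ be the minimizer in $\E(Ju)$. Then $w=Ju+\gamma_i$ on $\D^i$, where the constants $\gamma_i$ depend linearly on $u$. Impose the $m-1$ conditions $\gamma_1=\dots=\gamma_m$, and call the common value $\gamma$.

The function $w+u$ equals $\gamma$ on $\D_-$ and $\gamma+2u$ on $\D_+$. The function $w-u$ equals $\gamma$ on $\D_+$ and $\gamma-2u$ on $\D_-$. By \eqref{E:picone},
\[
2\,\E(Ju)+2\|\nabla u\|^2=\|\nabla(w+u)\|^2+\|\nabla(w-u)\|^2\ge4\int_{\partial\D}p\,u^2\,ds .
\]
This proves the lemma. \hfill$\Box$

\subsection{Proof of Lemma \ref{L:index}}

\noindent{\bf I. Removal of the Boundary Condition}

\noindent Put $Q(u,w)=a(u,w)-\int_{\partial\D}Wuw\,ds$. Let $\eta$ minimize $Q(\eta,\eta)$ over all $\eta\in H^1_0(\Omega)$ with $0\le\eta\le1$. A minimizer exists because minimizing sequences are bounded and the trace map into $L^4(\partial\D)$ is compact. For $\varphi\in C^\infty(\mathbb{S}^2)$ define
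\[
\nu(\varphi)=-Q(\eta,\eta\varphi).
\]

Let $\varphi\ge0$, and let $\alpha>0$ be small. The function $\eta-\alpha\eta\varphi$ is admissible, so $\nu(\varphi)\ge0$. The function $\tilde\eta=\min(1,\eta+\alpha\eta\varphi)$ is also admissible, and $\tilde\eta\ge\eta$. Since $W\ge0$, minimality gives
\[
\|\nabla(\eta+\alpha\eta\varphi)\|\ge\|\nabla\tilde\eta\|\ge\|\nabla\eta\| .
\]
Hence $a(\eta,\eta\varphi)\ge0$, and so $\nu(\varphi)\le\int_{\partial\D}W\varphi\,ds$. Thus $\nu$ is a measure with $0\le\nu\le W\,ds$. Comparison with $\omega_0$ bounds its mass from below:
\[
\nu(1)=-Q(\eta,\eta)\ge\int_{\partial\D}W\,ds-G_0>8\pi k .
\]
The identity $|\nabla(\eta\varphi)|^2=\eta^2|\nabla\varphi|^2+\nabla\eta\cdot\nabla(\eta\varphi^2)$ shows that, for every $\varphi\in C^\infty(\mathbb{S}^2)$,
\begin{equation}\label{E:ground}
Q(\eta\varphi,\eta\varphi)\le\int_{\mathbb{S}^2}|\nabla\varphi|^2-\nu(\varphi^2).
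\end{equation}

\medskip
\noindent{\bf II. Test Functions on the Sphere}

\noindent Let $\nu_\alpha$ be obtained from $\nu$ by the heat flow on the round sphere up to time $\alpha$. It has a smooth positive density and mass $\nu(1)$. By the trace theorem, $\nu$ belongs to the dual of $W^{1,3/2}(\mathbb{S}^2)$. The heat semigroup is strongly continuous on this dual space, and $\|\varphi^2\|_{W^{1,3/2}}\le C\|\varphi\|_{H^1}^2$. Moreover, $\int|\nabla\varphi|^2+\nu(\varphi^2)$ is the square of an equivalent norm on $H^1(\mathbb{S}^2)$. Therefore, uniformly in $\varphi$ as $\alpha\to0$,
\begin{equation}\label{E:approx}
|\nu_\alpha(\varphi^2)-\nu(\varphi^2)|\le o(1)\Big(\int_{\mathbb{S}^2}|\nabla\varphi|^2+\nu(\varphi^2)\Big).
\end{equation}

Apply \eqref{E:knpp} to the conformal metric whose area measure is $\nu_\alpha$. On the span of its first $k+1$ eigenfunctions,
\[
\int_{\mathbb{S}^2}|\nabla\varphi|^2\le\frac{8\pi k}{\nu(1)}\,\nu_\alpha(\varphi^2).
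\]
The factor on the right is less than $1$ and does not depend on $\alpha$. For small $\alpha$, \eqref{E:approx} then shows that the right side of \eqref{E:ground} is negative for all $\varphi\ne0$ in this span. In particular $\eta\varphi\ne0$, and the functions $\eta\varphi$ form the required subspace. \hfill$\Box$

\subsection{Proof of Theorem \ref{T:lower}}

Since $\kappa_r(I)\ge1$, the first two claims are trivial if $\Lambda_r(I)\le1$. Otherwise let $1<t<\Lambda_r(I)$. Lemma \ref{L:index} applies with $W=2p/t$ and $k=r+m-1$. It gives a subspace of dimension $r+m$ on which $2\int_{\partial\D}pu^2\,ds\ge t\|\nabla u\|^2$. Its intersection with the subspace of Lemma \ref{L:charge} has dimension at least $r+1$, and there
\[
\E(Ju)\ge(t-1)\|\nabla u\|^2 .
\]
Apply Lemma \ref{L:test} and let $t\to\Lambda_r(I)$. This proves \eqref{E:sharp}. It also gives $\kappa_r(I)\ge\max\{1,c(\Lambda_r(I)-1)\}$, which implies the first claim.

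By averaging over all subsets, there is an $I$ with $G_I\ge\frac12\sum_{i<j}g_{ij}$, that is, $4G_I\ge G-G_0$. For this $I$ we have $\Lambda_r(I)+1\ge G/(G_0+8\pi(r+m))$, and the last claim follows. \hfill$\Box$

\subsection{Proof of Lemma \ref{L:alg}}

(i) By the singular value decomposition, there are coordinates $x$ on $\D_+$ and $y$ on $\D_-$ in which
\[
\E_h(v)=|x|^2+|y|^2+2\sum_j s_jx_jy_j,\qquad 1>s_1\ge s_2\ge\dots\ge0 .
\]
If the sum has at most $r$ terms, then $\kappa_r(I)=1$. Otherwise keep its first $r$ terms to define $H$. By Lemma \ref{L:dual}, $\kappa_r(I)\le\beta:=(1+s_{r+1})/(1-s_{r+1})$.

The space $Z$ contains a vector $v\ne0$ with $y_j=-x_j$ for $j\le r+1$ and all other coordinates zero. For this vector $\E_h(Jv)\ge\beta\,\E_h(v)$, so $\beta\le t$.

(ii) All eigenvalues of $H_0=\mu\,\E_h$ lie in $(0,1]$, and at most $r$ of them are less than $1/t$. Define $H$ by replacing these with $1$, and use Lemma \ref{L:dual}. \hfill$\Box$

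\subsection{Proof of Theorem \ref{T:sharp}}

It suffices to prove the statement for small $\tau$, with $1+O(\tau)$ in place of $1+\tau$. Put $k=r+m-1$.

\medskip
\noindent{\bf I. Construction of the Combs}

\noindent The weight $\rho(x)=4(1+|x|^2)^{-2}$ is the area density of the unit sphere. Choose $R$ so large that the integral of $\rho$ over $(-R/2,R/2)^2$ is at least $4\pi(1-\tau)$ and that, on $T_0=(-R,R)^2$,
\begin{equation}\label{E:poinc}
\int_{T_0}(u-\bar u)^2\rho\,dx\le\Big(\frac12+\tau\Big)\int_{T_0}|\nabla u|^2dx,\qquad u\in H^1(T_0).
\end{equation}
Here $\bar u$ is the mean with weight $\rho$; see Appendix \ref{A:poinc}. Let $T_j=T_0+(2Rj,0)$, $j=1,\dots,k$. From now on $\rho$ denotes the translated weight on each $T_j$. It is continuous and positive on the rectangle $\bigcup_{j=1}^k\overline{T_j}$, which will contain all inclusions. Let $\Omega$ be a square so large that the capacity of this rectangle in $\Omega$ is at most $\tau$. Then $G_0\le\tau$.

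Divide the central square of side $R$ of each $T_j$ into equal square cells $P$, so small that $\max_P\rho\le(1+\tau)\min_P\rho$. Color the vertical grid lines alternately black and white. Prolong the black lines down to height $-3R/4$, and join all of them by one horizontal bar. Prolong the white lines up to height $3R/4$. Join those in $T_1,\dots,T_{r+1}$ by one bar, and those in each of the remaining $m-2$ squares by a bar of their own.

Let $N$ be large. In each cell $P$ let $P'$ be the concentric square whose side $b$ is $1-\tau$ times that of $P$. Fill $P'$ with horizontal segments of length $b$ at spacing
\[
d_P=N^{-1}(\min\nolimits_P\rho)^{-1/2}.
\]
Color these teeth alternately, and prolong each to the vertical side of $P$ that has its color. We obtain $m$ disjoint trees. The black one has number $1$, and the white ones have numbers $2,\dots,m$.

For large $N$, a black point and a white point at distance $O(1/N)$ lie on teeth of the same cell $P$, within $O(1/N)$ of $P'$. Hence every path in the rectangle from black to white has length at least $1/N$ in the metric $\sqrt\rho\,|dx|$. Truncate and mollify the distances to the white trees in this metric. This gives smooth functions $0\le\zeta_i\le1$, $i=2,\dots,m$, with disjoint supports and
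\begin{equation}\label{E:cut}
|\nabla\zeta_i|^2\le(1+\tau)N^2\rho .
\end{equation}
The function $\zeta_i$ equals $1$ near tree $i$ and $0$ near the black tree. It is supported in the union of those $\overline{T_j}$ that tree $i$ meets.

Finally, let $\D^i$ be a neighborhood of tree $i$ in the maximum norm. We take it so thin that the $\D^i$ are simple polygons with disjoint closures, and that $\zeta_i$ equals $1$ on $\D^i$ and $0$ on the other inclusions.

\medskip
\noindent{\bf II. Lower Bound for the Conductance}

\noindent The function $\omega_1$ changes by $1$ between consecutive teeth. Each of the at least $b/d_P-1$ strips between the teeth in $P'$ therefore carries energy at least $b/d_P$. For large $N$,
\[
\|\nabla\omega_1\|^2\ge(1-\tau)N^2\sum_P b^2\min\nolimits_P\rho\ge(1-O(\tau))\,4\pi kN^2 .
\]
Since $q_0\ge0$, we have $a(\omega_1,\omega_0)\le G_0$, and so $G_I\ge\|\nabla\omega_1\|^2-G_0$. It follows that
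\begin{equation}\label{E:lam}
\Lambda_r(I)\ge(1-O(\tau))\,2N^2 .
\end{equation}

\medskip
\noindent{\bf III. Upper Bound for the Condition Number}

\noindent For $v\in X_h$ let $u\in V_h$ be the minimizer in $\E_h(v)$. Require that its weighted means over $T_1,\dots,T_{r+1}$ coincide. These are $r$ linear conditions on $v$. For each $i\ge2$, the function $u$ now has the same weighted mean $\gamma_i$ on all squares that tree $i$ meets. The function
\[
w=u-2\sum_{i=2}^m\zeta_i\,(u-\gamma_i)
\]
satisfies $\nabla w=\nabla Jv$ in $\D$. Since $|1-2\sum_i\zeta_i|\le1$, the estimates \eqref{E:poinc} and \eqref{E:cut} give
\[
\|\nabla w\|\le\Big(1+2N\sqrt{(1+\tau)(\tfrac12+\tau)}\Big)\|\nabla u\| .
\]

The nodal interpolant $w_h$ of $w$ coincides with $w$ on $\D$. The function $u$ is linear on each triangle and the $\zeta_i$ are smooth. Hence the elementwise second derivatives of $w$ have $L^2$ norm $O(\|\nabla u\|)$, and $\|\nabla(w-w_h)\|=O(h)\|\nabla u\|$, with constants independent of $h$ and $u$. For large $N$ and then small $h$, we obtain
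\[
\E_h(Jv)\le(1+O(\tau))\,2N^2\,\E_h(v).
\]
Lemma \ref{L:alg}(i) and \eqref{E:lam} complete the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{T:upper}}

\noindent{\bf I. Disjoint Neighborhoods of the Inclusions}

\noindent Fix $\alpha\in(1/2,2/3)$ that is a regular value of $\omega_1,\dots,\omega_m$, and put
\[
U_i=\{\omega_i>\alpha\},\qquad \zeta_i=\frac{(\omega_i-\alpha)_+}{1-\alpha}.
\]
These sets take the place of the enlarged inclusions in \cite{gkk}. Their closures are disjoint because $\sum_{i=1}^m\omega_i\le1$. By the maximum principle $U_i$ is connected. It is bounded by an outer analytic Jordan curve and by some number $n_i$ of inner ones, whose interiors we call holes.

We claim that $\sum_in_i\le m$. A hole of $U_i$ lies in $\Omega$. It contains an inclusion, since otherwise $\omega_i$ would be constant in it. Hence it contains some of the sets $U_j$. Choose among them one whose outer boundary encloses the largest area. This $U_j$ lies in no smaller hole. Any two holes are nested or disjoint, so different holes give different $j$, and the claim follows.

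\medskip
\noindent{\bf II. Decomposition into Rectangles}

\noindent The domain $U_i\setminus\overline{\D^i}$ has $n_i+2$ boundary curves. After a conformal map we may regard all of them as analytic. The function $\zeta_i$ is harmonic in this domain, equals $1$ on $\partial\D^i$, and equals $0$ on $\partial U_i$. Its gradient does not vanish on the boundary. By the argument principle it has $n_i$ critical points, counted with multiplicity.

At a critical point of multiplicity $l$, exactly $l+1\le2l$ descending gradient lines end. So all but at most $2n_i$ of the gradient lines that start on $\partial\D^i$ reach $\partial U_i$.

The total flux of $\zeta_i$ through $\partial\D^i$ is $\|\nabla\omega_i\|^2/(1-\alpha)\le3\|\nabla\omega_i\|^2$. Cut $\partial\D^i$ at the starting points of the exceptional lines, or at one point if there are none. Subdivide further so that every arc has flux at most $3t$. This can be done with at most
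\begin{equation}\label{E:count}
1+2n_i+\|\nabla\omega_i\|^2/t
\end{equation}
arcs.

The gradient lines issuing from one open arc sweep out a region $P$. These regions are disjoint and cover $U_i\setminus\overline{\D^i}$ up to finitely many curves. The function $\zeta_i$ and its harmonic conjugate map $P$ conformally onto a rectangle with one side $1$ and the other at most $3t$. The Jacobian of this map is $|\nabla\zeta_i|^2$. As $3t/\pi\le t$, the Poincar\'e inequality on the rectangle gives
\begin{equation}\label{E:box}
\int_P(u-\bar u_P)^2|\nabla\zeta_i|^2dx\le t^2\int_P|\nabla u|^2dx,\qquad u\in H^1(U_i),
\end{equation}
where $\bar u_P$ is the mean over $P$ with weight $|\nabla\zeta_i|^2$.

\medskip
\noindent{\bf III. The Preconditioner}

\noindent For $v\in X_h$ let $u_i\in H^1(U_i)$ be the extension of $v|_{\D^i}$ of least energy, with no condition on $\partial U_i$. The form
\[
H_0(v)=\sum_{i=1}^m\int_{U_i}|\nabla u_i|^2dx
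\]
is block diagonal and positive definite. Since the $U_i$ are disjoint, $H_0\le\E\le\E_h$.

Require, for each $i$, that the weighted means of $u_i$ over all regions $P\subset U_i$ have a common value $\gamma_i$. By \eqref{E:count} these are at most $2m+G/t$ linear conditions on $v$. The function $w=\sum_i\zeta_i(u_i-\gamma_i)\in H^1_0(\Omega)$ satisfies $\nabla w=\nabla v$ in $\D$, and \eqref{E:box} gives
\[
\E(v)\le\|\nabla w\|^2\le(1+t)^2H_0(v).
\]
The first claim now follows from \eqref{E:equiv} and Lemma \ref{L:alg}(ii). Under the additional hypothesis, $H_0(v)\le K\int_\D|\nabla v|^2dx$, and we apply the same lemma with $\bM_0=\BD$. \hfill$\Box$

\section{Examples}\label{S:examples}

Theorems \ref{T:lower} and \ref{T:upper} agree on the rank needed for a bounded condition number. For smaller ranks, with $3m+G_0\le r\le G$, they place $\kappa_r$ between $c\,G/r$ and $C(G/r)^2$. The following examples show that both orders occur.

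\medskip
\textit{Example 1.} We take closely spaced equal disks, as in Experiment 4 of \cite{gkk}, and allow any packing. Let $O_1,\dots,O_m\subset\Omega$ be unit disks at mutual distances $\delta_{ij}>0$ and at distance at least $1$ from $\Gamma$. Call $O_i$ and $O_j$ neighbors if $\delta_{ij}\le1$. By comparing areas, each disk has at most $15$ neighbors.

Put $\delta=\min(1,\min_{i\neq j}\delta_{ij})$. Let $\D^i\subset O_i$ be a convex polygon that contains the concentric disk of radius $1-\delta/2$. Let $F$ be the sum of $\delta_{ij}^{-1/2}$ over all unordered pairs of neighbors.

\begin{theorem}\label{T:disks}
In this setting $\kappa_r\ge c\,(1+F/(r+m))$ for all $r\ge0$. For every $r\ge16m$ there is $\bM$ with
\[
\operatorname{rank}(\bM-\BD)\le r,\qquad \kappa(\bM)\le C\Big(1+\frac{F}{r+m}\Big).
\]
\end{theorem}

\begin{proof}
Let $\zeta_{i0}=(1-\dist(x,O_i))_+$. The test function $\max_i\zeta_{i0}$ gives $G_0\le3\pi m$. For neighbors $O_i$ and $O_j$, consider the lines parallel to their line of centers and within $\sqrt{\delta_{ij}}/2$ of it. Each contains a segment of length at most $3\delta_{ij}$ that joins $\overline{\D^i}$ to $\overline{\D^j}$. Hence $\|\nabla\omega_i\|^2\ge\delta_{ij}^{-1/2}/3$, and so $G\ge F/45$. The lower bound follows from Theorem \ref{T:lower} and $\kappa_r\ge1$.

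For the upper bound put $t=1+64F/r$, and let $v\in X_h$. The polygons $\D^i$ are uniformly Lipschitz. So $v|_{\D^i}$ has an extension $u_i$ to the plane that is linear in $v$, is constant near infinity, and satisfies
\[
e_i:=\int_{\mathbb{R}^2}|\nabla u_i|^2dx\le C\int_{\D^i}|\nabla v|^2dx .
\]
Fix the free constant so that $u_i$ has mean zero on the support of $\zeta_{i0}$. Then $\int u_i^2|\nabla\zeta_{i0}|^2dx\le Ce_i$.

Let $O_j$ be a neighbor of $O_i$. In a suitable M\"obius coordinate $z=e^{\xi+\mathrm{i}\phi}$, the two disks are $\{|z|<1\}$ and $\{|z|>e^\ell\}$, where $\cosh(\ell/2)=1+\delta_{ij}/2$. In particular $\ell\ge\sqrt{\delta_{ij}}$. Let $\zeta_{ij}$ equal $1$ on $O_i$, $0$ on $O_j$, and $1-\xi/\ell$ in between.

Require that the Fourier coefficients of $u_i$ on $|z|=1$ vanish for all orders $l$ with $|l|\le1/(t\sqrt{\delta_{ij}})$. Over all ordered pairs of neighbors, these are at most $15m+4F/t\le r$ real linear conditions on $v$. They imply
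\[
\int_0^{2\pi}u_i(0,\phi)^2\,d\phi\le t\sqrt{\delta_{ij}}\,e_i .
\]
Since $u_i(\xi,\phi)^2\le2u_i(0,\phi)^2+2\xi\int_0^\ell|\partial_\xi u_i|^2d\xi$, we obtain
\[
\int u_i^2|\nabla\zeta_{ij}|^2dx=\frac1{\ell^2}\int_0^\ell\!\!\int_0^{2\pi}u_i^2\,d\phi\,d\xi\le(2t+1)\,e_i .
\]

Now put $w=\sum_iu_i\,\zeta_{i0}\prod_j\zeta_{ij}$, where $j$ runs over the neighbors of $O_i$. Then $w\in H^1_0(\Omega)$ and $\nabla w=\nabla v$ in $\D$. Each term has at most $16$ cutoff factors, and each point lies in the supports of at most $9$ terms. Hence $\E(v)\le Ct\int_\D|\nabla v|^2dx$. It remains to apply \eqref{E:equiv} and Lemma \ref{L:alg}(ii).
\end{proof}

Suppose, for instance, that all gaps are at least $\delta\le1$ and every disk has a neighbor at distance $\delta$. With rank $n\ge16$ per particle, the best condition number is of order $1+\delta^{-1/2}/n$. In this range, no choice of blocks improves on the blocks of \cite{gkk} by more than a constant factor.

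\medskip
\textit{Example 2.} We take a bowtie. Let $\Omega=(-4,4)^2$, $\D^1=(\delta,1+\delta)^2$, $\D^2=-\D^1$ and $I=\{1\}$, and assume $L=\log(1/(2\delta))\ge1$. The test functions $\big(1-2\dist(x,\D^i)/(|x|+\delta)\big)_+$ give $G\le CL$.

Let $U(\xi)$, $-L\le\xi\le0$, range over the span of $\cos(\pi j\xi/L)$, $j=1,\dots,r+1$. Put $u(x)=U(\log|x|)-U(0)$ for $2\delta\le|x|\le1$, and extend $u$ continuously by constants. Then
\[
\|\nabla u\|^2\le2\pi^3(r+1)^2L^{-2}\int_{-L}^0U^2d\xi .
\]
Each circle $|x|=e^\xi$ in this annulus meets both squares. A competitor in $\E(Ju)$ therefore takes on it two values that differ by $2U(\xi)+\gamma$, with $\gamma$ independent of $\xi$. Since $U$ has mean zero,
\[
\E(Ju)\ge\min_\gamma\frac1{2\pi}\int_{-L}^0(2U+\gamma)^2d\xi=\frac2\pi\int_{-L}^0U^2d\xi .
\]
Lemma \ref{L:test} gives $\kappa_r\ge cL^2/(r+1)^2$. For $1\le t\le L$ and $r=\lfloor4+G/t\rfloor$, this yields $\kappa_r\ge ct^2$. So the exponent $2$ in Theorem \ref{T:upper} cannot be lowered.

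\section{Conclusions}\label{S:concl}

For polygonal inclusions in the plane at infinite contrast, the conductances between the inclusions determine how much coupling a robust preconditioner of the Schur complement must contain. By \eqref{E:rank}, the necessary rank is of order $G$, up to terms of order $m+G_0$, for all shapes and all shape-regular meshes. The underlying inequality \eqref{E:sharp} has the best possible constant.

For equal disks with nearest neighbors at relative distance $\delta$, the preconditioner of \cite{gkk} becomes robust after a correction of rank of order $\delta^{-1/2}$ per particle. A correction of smaller order does not suffice, whatever blocks are used. These bounds restrict the rank of the coupling and not the cost of applying it. The proofs use conformal invariance, and we have not obtained a three-dimensional counterpart.

\section{Appendices}

\subsection{Finite contrast}\label{A:contrast}

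Let $K_\D=\sup_v\E(v)/\int_\D|\nabla v|^2dx$. This number is finite by the Sobolev extension theorem, and it depends only on the geometry. By Lemma \ref{L:dual} and \eqref{E:equiv}, $\BD\le CK_\D\bS$. With $\varepsilon=\max_i\varepsilon_i$ we have $\boldsymbol{\Sigma}_\varepsilon\le\varepsilon\BD$, so
\[
\bS\le\bS+\boldsymbol{\Sigma}_\varepsilon\le(1+C\varepsilon K_\D)\,\bS .
\]
Hence, for every $\bM$, the condition numbers of $\bM^{-1}(\bS+\boldsymbol{\Sigma}_\varepsilon)$ and $\bM^{-1}\bS$ differ by a factor of at most $1+C\varepsilon K_\D$. This includes preconditioners that depend on the $\varepsilon_i$.

\subsection{Proof of the inequality \eqref{E:poinc}}\label{A:poinc}

Suppose that \eqref{E:poinc} fails along a sequence $R\to\infty$, for functions $u_R$ of energy $1$ on $(-R,R)^2$. The Dirichlet integral is invariant under dilations, so the $u_R$ have extensions to $H^1(\mathbb{S}^2)$ of bounded energy. Subtract constants so that these have mean zero on the sphere. A subsequence converges weakly in $H^1(\mathbb{S}^2)$ and strongly in $L^2(\mathbb{S}^2)$ to some $u$ of mean zero.

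The energy of $u$ is at most $1$ on each fixed square, and hence on the sphere. Since $\lambda_1=2$ for the unit sphere,
\[
\int_{(-R,R)^2}(u_R-\bar u_R)^2\rho\,dx\le\int_{\mathbb{S}^2}u_R^2\ \longrightarrow\ \int_{\mathbb{S}^2}u^2\le\frac12 .
\]
This contradicts the choice of $u_R$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{adgh} E. Agullo, E. Darve, L. Giraud, Y. Harness, Low-rank factorizations in data sparse hierarchical algorithms for preconditioning symmetric positive definite matrices, \emph{SIAM J. Matrix Anal. Appl.} 39 (2018).

\bibitem{beto} B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, \emph{SIAM J. Matrix Anal. Appl.} 38 (2017).

\bibitem{bkn} L. Berlyand, A. G. Kolpakov, A. Novikov, \emph{Introduction to the Network Approximation Method for Materials Modeling}, Cambridge University Press, 2013.

\bibitem{bdt} E. Bonnetier, C. Dapogny, F. Triki, Homogenization of the eigenvalues of the Neumann--Poincar\'e operator, arXiv:1702.01798.

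\bibitem{bdtz} E. Bonnetier, C. Dapogny, F. Triki, H. Zhang, The plasmonic resonances of a bowtie antenna, \emph{Anal. Theory Appl.} 35 (2019).

\bibitem{bt} E. Bonnetier, F. Triki, On the spectrum of the Poincar\'e variational problem for two close-to-touching inclusions in 2D, \emph{Arch. Ration. Mech. Anal.} 209 (2013).

\bibitem{els} S. C. Eisenstat, J. W. Lewis, M. H. Schultz, Optimal block diagonal scaling of block 2-cyclic matrices, \emph{Linear Algebra Appl.} 44 (1982).

\bibitem{ge} J. Galvis, Y. Efendiev, Domain decomposition preconditioners for multiscale flows in high-contrast media, \emph{Multiscale Model. Simul.} 8 (2010).

\bibitem{gkl} A. Girouard, M. Karpukhin, J. Lagac\'e, Continuity of eigenvalues and shape optimisation for Laplace and Steklov problems, \emph{Geom. Funct. Anal.} 31 (2021).

\bibitem{gkrk} Y. Gorb, V. Kramarenko, Yu. Kuznetsov, Preconditioned iterative methods for diffusion problems with high-contrast inclusions, \emph{Numer. Linear Algebra Appl.} 26 (2019).

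\bibitem{gkk} Y. Gorb, D. Kurzanova, Yu. Kuznetsov, A robust preconditioner for high-contrast problems, arXiv:1801.01578.

\bibitem{gns} A. Grigor'yan, N. Nadirashvili, Y. Sire, A lower bound for the number of negative eigenvalues of Schr\"odinger operators, \emph{J. Differential Geom.} 102 (2016); arXiv:1406.0317.

\bibitem{hersch} J. Hersch, Quatre propri\'et\'es isop\'erim\'etriques de membranes sph\'eriques homog\`enes, \emph{C. R. Acad. Sci. Paris S\'er. A} 270 (1970).

\bibitem{hoy} E. Hoy, Area theorems and Fredholm eigenvalues, \emph{Ann. Acad. Sci. Fenn. Ser. A I Math.} 14 (1989).

\bibitem{jk} Y.-G. Ji, H. Kang, Spectrum of the Neumann--Poincar\'e operator and optimal estimates for transmission problems in presence of two circular inclusions, arXiv:2105.06093.

\bibitem{knpp} M. Karpukhin, N. Nadirashvili, A. V. Penskoi, I. Polterovich, An isoperimetric inequality for Laplace eigenvalues on the sphere, \emph{J. Differential Geom.} 118 (2021); arXiv:1706.05713.

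\bibitem{kor} N. Korevaar, Upper bounds for eigenvalues of conformal metrics, \emph{J. Differential Geom.} 37 (1993).

\bibitem{sz} L. R. Scott, S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, \emph{Math. Comp.} 54 (1990).

\bibitem{geneo} N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, R. Scheichl, Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps, \emph{Numer. Math.} 126 (2014).

\bibitem{widom} H. Widom, Rational approximation and $n$-dimensional diameter, \emph{J. Approx. Theory} 5 (1972).

\end{thebibliography}

\end{document}
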